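\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumitem,algorithm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\vg}{\mathbf g}\newcommand{\vv}{\mathbf v}\newcommand{\vs}{\mathbf s}
\newcommand{\vd}{\mathbf d}\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}
\newcommand{\cO}{\mathcal O}\newcommand{\cX}{\mathcal X}\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}\newcommand{\cN}{\mathcal N}
\newcommand{\tmax}{\tau_{\max}}\newcommand{\tavg}{\tau_{\rm avg}}
\newcommand{\tins}{\tau_{\rm inst}}

\begin{document}
\title{Asynchronous Optimization over Directed Networks\\ at the Speed of the Mean Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize an average of smooth, possibly non-convex local functions under the Polyak-\L ojasiewicz condition, over a directed network whose nodes and links have unknown speeds. The known linear rates in this setting are governed by the worst delay, so they do not explain why asynchronous methods outrun synchronous ones. We propose a mean-paced gradient tracking algorithm (MPGT) that uses no server, no node identifiers and no information on delays, and whose messages hold logarithmically many vectors. It halves its error bound in time $\widetilde\cO(\chi(\kappa\tavg+\tmax))$, where $\chi$ is a mixing time of the network and $\kappa$ is the condition number. Thus $\kappa$ multiplies only the \emph{mean} delay. On balanced and rapidly mixing digraphs, this is optimal up to logarithmic factors for every profile of node speeds, and it can be nearly $n$ times faster than every synchronous gradient method on $n$ nodes. Even if the speeds change arbitrarily, MPGT attains on these digraphs, up to logarithmic factors, the convergence exponent of the best method that has a server, unlimited bandwidth and advance knowledge of all slowdowns.
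\end{abstract}

\begin{IEEEkeywords}
Asynchronous optimization, directed networks, stragglers, time complexity, Polyak-\L ojasiewicz condition
\end{IEEEkeywords}

\section{Introduction}

When a dataset is spread over $n$ computing nodes, fitting a model leads to the problem
\begin{equation}\label{problem}
\min_{\vx\in\mathbb R^m}\ f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx),
\end{equation}
where only node $i$ can evaluate $\nabla f_i$ and messages travel along the edges of a directed network. A synchronous method pays for the slowest node in every iteration. Asynchronous methods are meant to avoid this cost.

Zhang and You \cite{zy} proposed the asynchronous push-pull gradient algorithm (APPG) and proved its linear convergence under the Polyak-\L ojasiewicz (PL) condition. In their experiments, one slow core barely affects APPG, while it severely delays the synchronous version. Their theorem does not account for this observation. Its guaranteed progress per update is exponentially small in the product of the diameter and the largest delay, which is far worse than what waiting for all neighbors would give.

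This raises the following question. \emph{Can a method that only exchanges short aggregated messages with its neighbors provably run at the speed of the average node, without knowing who is slow?} A slow node cannot be ignored, since it holds part of the objective. It also delays everything that it relays. Moreover, the other nodes see only sums of gradients of different ages, and without convexity it is unsafe to average iterates that have drifted apart.

We give a positive answer with the mean-paced gradient tracking algorithm (MPGT).
\begin{itemize}[leftmargin=*]
\item On every strongly connected digraph, MPGT reaches relative error $\epsilon$ in time $\widetilde\cO(\chi(\kappa\tavg+\tmax))\log(1/\epsilon)$. Its stepsize is $1/(16\beta)$, where $\beta$ is the smoothness constant. A similar bound holds if an adversary moves the delays around and only their mean at each instant is small (Theorem~\ref{th1}).
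\item On balanced and rapidly mixing digraphs, including the default topology of \cite{zy}, the bound is optimal up to logarithmic factors for every profile of computing times. Synchronous methods must instead pay $\kappa$ times the largest computing time (Theorem~\ref{th2}).
\item On the same digraphs, MPGT is near-optimal for \emph{each individual pattern} of time-varying speeds, even against centralized methods that know the pattern (Theorem~\ref{th3}).
\end{itemize}

Section~\ref{related} discusses earlier work. Section~\ref{algo} presents MPGT and Section~\ref{results} states the theorems. Section~\ref{views} explains what a node learns from aggregated messages. Sections~\ref{upper} and~\ref{lower} contain the proofs of the theorems, and Section~\ref{concl} concludes.

\section{Related Work}\label{related}

Asynchronous methods for digraphs include gradient-push \cite{agp,sop}, ASY-SONATA \cite{sonata} and APPG \cite{zy}. Their analyses use an augmented network whose size is set by the largest delay, and the stepsizes certified for linear convergence shrink exponentially with that delay. Delay-free stepsizes are obtained on undirected networks in \cite{wu}, where the limit is only an approximate solution.

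Several works go beyond the largest delay. The closest is that of Even, Hendrikx and Massouli\'e \cite{even}. They treat strongly convex functions on undirected networks, with Poisson clocks tuned to known local delay bounds. Their rate depends on the spectral gap of a delay-weighted Laplacian. This can absorb slow links, but a single slow node makes the gap small. Zhang and Jaillet \cite{zj} obtain rates in terms of an average of prescribed update periods for nonsmooth convex problems. Guarantees for asynchronous SGD that avoid the largest delay \cite{mish,ekm} need similar local functions or control over the sampling of nodes. Tyurin and Richt\'arik \cite{tr} give optimal times for decentralized stochastic problems. In their heterogeneous setting, where smoothness is required of $f$ only, the deterministic term contains the largest computing time. As in \cite{zy}, we assume that each $f_i$ is smooth, which limits the harm of one stale gradient. We know of no earlier mean-delay bound for exact minimization by neighbor-to-neighbor aggregation on digraphs, even under strong convexity.

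MPGT borrows stale gradient aggregation \cite{iag}, anchor gradients \cite{svrg}, push-sum gradient tracking \cite{kempe,nos}, a limit on staleness \cite{ssp}, quorum averaging \cite{dolev} and a local synchronizer \cite{awerbuch}. Its registers run the personalized PageRank iteration. Our contribution is the way these registers turn mixing error into measurable staleness, and the analysis of the resulting pace. The lower bounds use zero-chains \cite{carmon}, split among nodes as in \cite{scaman}. For a single machine, the $\Omega(\kappa\log(1/\epsilon))$ bound under the PL condition is due to Yue, Fang and Lin \cite{yue}.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or a finite sequence, and $\mathbf 1$ is the all-one vector. The total variation (TV) distance of two probability vectors is half their $l_1$ distance. The symbols $\cO$ and $\Omega$ hide absolute constants, and $\widetilde\cO$ also hides logarithmic factors.

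\section{The MPGT}\label{algo}

\subsection{Problem formulation}

The network is a digraph on $\cV=\{1,\dots,n\}$ with $n\ge2$. The neighbor sets $\cN^i_{\rm in}$ and $\cN^i_{\rm out}$ both contain $i$. A \emph{link} is a pair $e=(j,i)$ with $j\in\cN^i_{\rm in}$. Each node knows its degrees and can tell its incoming links apart. Apart from the factor $1/n$ in \eqref{problem}, the following is Assumption~1 of \cite{zy}.

\begin{assum}\label{as1}
The digraph is strongly connected, and each $\nabla f_i$ is $\beta$-Lipschitz. The function $f$ attains its minimum $f^\star$, and $2\alpha(f(\vx)-f^\star)\le\|\nabla f(\vx)\|^2$ for all $\vx$, where $0<\alpha\le\beta$. We write $\kappa=\beta/\alpha$.
\end{assum}

Each node is activated at time $0$ and then at arbitrary times, finitely often in any bounded interval. In an activation it reads the messages that have arrived, evaluates at most one gradient, and broadcasts one message, which may be empty. The activation and its message are \emph{dated} by the instant at which the activation starts. Messages are read strictly after their dates and may be reordered. A node reads its own message at its next activation.

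Let $B_{ij}=1/|\cN^j_{\rm out}|$ for $j\in\cN^i_{\rm in}$, and $B_{ij}=0$ otherwise. These weights are applied by the sender. The matrix $B$ is column-stochastic. Let $\pi=B\pi$ be its stationary distribution, with smallest entry $\pi_{\min}$. Fix an integer $\chi\ge2$ such that, with $\theta=1/\chi$, any two columns of
\[
\Pi=\theta\sum_{k\ge0}(1-\theta)^kB^k
\]
are at TV distance at most $1/2$. A column of $\Pi$ is the law of a random walk stopped with probability $\theta$ before each step. This gives two valid choices.
\begin{itemize}[leftmargin=*]
\item If any two columns of $B^k$ are at TV distance at most $1/4$, take $\chi=4k$. The walk makes fewer than $k$ steps with probability at most $1/4$.
\item If some node $o$ is reached from every node in at most $k$ expected steps, take $\chi=2k$. Every column of $\Pi$ is then at least half of column $o$.
\end{itemize}

\subsection{The MPGT}

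The parameters, none of which involves a delay, are
\begin{equation}\label{param}
\gamma=\frac1{16\beta},\quad R=\lceil32\kappa\rceil,\quad \delta=\frac1{500R},\quad
L=\Big\lceil\log_2\frac{2}{\delta\pi_{\min}}\Big\rceil,\quad K=6L\chi .
\end{equation}
A lower bound may replace $\pi_{\min}$. Let $N$ be one plus the sum of $L$ independent random variables, each equal to $k\ge0$ with probability $\theta(1-\theta)^k$. The algorithm is deterministic and uses only the distribution of $N$.

MPGT proceeds in epochs, each with a common \emph{anchor} $\vz$. Within an epoch, nodes create \emph{records} $(j,r,\vx)$, consisting of an owner $j$, a round $r$ and a point $\vx$. Records are never forwarded individually. For a finite nonnegative measure $\nu$ on records with positive rounds, let $p$ be the largest round in its support. The \emph{summary} of $\nu$ is $(p,q,\vs,c,\vd)$, where
\[
q=\int_{r=p}d\nu,\qquad \vs=\int_{r=p}\vx\,d\nu,\qquad c=\int r\,d\nu,\qquad
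\vd=\int\big(\nabla f_j(\vx)-\nabla f_j(\vz)\big)\,d\nu .
\]
The zero measure has the all-zero summary. Multiplying a summary by a positive number scales all entries except $p$. To add summaries, take the largest $p$, add $(q,\vs)$ over the summands that attain it, and add $(c,\vd)$ over all summands. These operations give the summaries of the scaled and added measures.

Algorithm~\ref{alg} gives the details. Messages are labeled with the epoch, the stage and a local counter. In Stages 1 and 2, a node finishes a \emph{step} as soon as it has read the messages of that step from all its in-neighbors, and it continues in the same activation. In Stage 3, $\widehat Z^l_j$ is the register $Z_j^l$ in the newest Stage 3 message of the current epoch read from $j$. It is zero if there is no such message.

\begin{algorithm}[t]
\caption{The MPGT at node $i$}\label{alg}
\textbf{Initialization:} $\vx_i=\vz_i=\vz^0$ and $\vy_i=\vg_i=\mathbf 0$. The output at any time is $\vz_i$.

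\textbf{Repeat} for epochs $s=0,1,\dots$
\begin{enumerate}[leftmargin=*]
\item \emph{Election.} In each of $K$ steps, broadcast $\vx_i$ and replace it by the lexicographically smallest point received in that step. Then set $\vz_i\leftarrow\vx_i$.
\item \emph{Tracking.} Set $\vv_i^0=(\vy_i+\nabla f_i(\vz_i)-\vg_i,\,1)$, and then $\vg_i\leftarrow\nabla f_i(\vz_i)$. In steps $k=1,\dots,K$, compute $\vv_i^k=\sum_jB_{ij}\vv_j^{k-1}$. Set $(\vy_i,w_i)\leftarrow\sum_{k=1}^K\bP(\min\{N,K\}=k)\,\vv_i^k$.
\item \emph{Descent.} Set $r_i=0$ and $Z_i^0=0$. In this and each later activation, do the following.
\begin{enumerate}[label=(\alph*)]
\item If a first election message of epoch $s+1$ has been read, copy its point to $\vx_i$ and start epoch $s+1$.
\item Compute $(p,q,\vs,c,\vd)=\frac1{(1+3\delta)w_i}\sum_jB_{ij}\widehat Z_j^L$. Let $\bar\vx=\vs/q$ if $p>0$, and $\bar\vx=\vz_i$ otherwise.
\item If $c\ge p-\frac14$, let $(r,\vx)=\big(p+1,\ \bar\vx-\gamma(\vy_i/w_i+\vd)\big)$. Otherwise let $(r,\vx)=(p,\bar\vx)$.
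\item If $r>r_i$, create the record $(i,r,\vx)$ as follows. Set $(r_i,\vx_i)\leftarrow(r,\vx)$. If $r=R$, start epoch $s+1$. If $r<R$, set $Z_i^0\leftarrow(r,1,\vx,r,\nabla f_i(\vx)-\vg_i)$.
\item For $l=1,\dots,L$, set $Z_i^l\leftarrow\theta Z_i^{l-1}+(1-\theta)\sum_jB_{ij}\widehat Z_j^l$. Broadcast $Z_i^1,\dots,Z_i^L$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{The idea of MPGT}

The registers spread each record over the network with almost uniform weights. Any weight that has not arrived, because of a delay or of imperfect mixing, is attributed to the anchor. Hence $\vy_i/w_i+\vd$ estimates an \emph{exactly} uniform average of stale gradients, and the scalar $p-c$ is their mean age in rounds.

A node takes a gradient step when this mean age is at most $1/4$. The rule allows a single node to be about $n/4$ rounds behind. It also forces three quarters of the weight to lie in the newest round, which keeps the iterates close without convexity. Most importantly, the node's round is at least $c+1/4$ whether or not it takes a step. Rounds therefore obey a linear inequality, and their growth is governed by an average of delays. A synchronizer has a minimum in place of the mean $c$.

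Stages 1 and 2 do wait for all in-neighbors, but they run only once per $R$ rounds. Theorem~\ref{th2}(a) shows that some such dependence on the slowest node is unavoidable.

\section{Wall-Clock Convergence of MPGT}\label{results}

\begin{assum}[Total asynchrony]\label{as2}
Every node is activated infinitely often, and every message is eventually read.
\end{assum}

For a link $e=(j,i)$, let $\sigma_e(t)$ be the date of the latest message of $j$ that $i$ has read by time $t$ together with all earlier messages of $j$. Set $\sigma_e(t)=0$ if there is none. The function $\sigma_e$ is nondecreasing. The \emph{age} $a_e(t)=t-\sigma_e(t)$ covers both computation and transmission. For example, suppose that the activations of each node $i$ are at most $h_i$ apart, that each ends before the next starts, and that link $e$ has latency at most $\lambda_e$. Then
\begin{equation}\label{phys}
a_e(t)\le h_i+2h_j+\lambda_e .
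\end{equation}

Links are weighted by the traffic that they carry. A \emph{route into $i$} is a random backward path $i=i_0,i_1,\dots,i_k$, chosen with probability proportional to $\bP(N=k)B_{i_0i_1}\cdots B_{i_{k-1}i_k}$. It has length $k$ and \emph{origin} $i_k$. Let $\omega_e$ be proportional to the expected number of uses of $e$ by a route into a uniformly random node, with $\sum_e\omega_e=1$. These weights do not depend on the delays. We call the digraph \emph{balanced} if $B$ is doubly stochastic, in which case $\omega_{(j,i)}=B_{ij}/n$. Define
\[
\tmax=\max_e\sup_ta_e(t),\qquad \tavg=\sum_e\omega_e\sup_ta_e(t),\qquad \tins=\sup_t\sum_e\omega_ea_e(t).
\]
Then $\tins\le\tavg\le\tmax$. If the nodes take turns being slow, only $\tins$ remains small. Errors are measured relative to
\[
V=f(\vz^0)-f^\star+\frac1\beta\Big(\frac1n\sum_i\|\nabla f_i(\vz^0)\|\Big)^2 .
\]

\begin{theo}\label{th1}
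Under Assumptions~\ref{as1} and~\ref{as2}, all $\vx_i(t)$ and $\vz_i(t)$ converge to the same minimizer of $f$. If $\tmax<\infty$, then for all $i\in\cV$ and $t\ge0$,
\begin{equation}\label{rate}
f(\vz_i(t))-f^\star\le4V\,2^{-t/T_{1/2}},\qquad
T_{1/2}=120RK\tau+7K\tmax=\cO\Big(\chi\log\frac{\kappa}{\pi_{\min}}\cdot(\kappa\tau+\tmax)\Big),
\end{equation}
where $\tau=\min\{\tavg,\ 39K\tins\ln(3\tmax/\tins)\}$.
\end{theo}

A message holds at most $2L$ vectors. If the registers are sent one at a time in rotation, it holds two vectors, as in APPG. The same proof applies after $\sigma_e(t)$ is moved back by $L-1$ activations of the sender. This adds $(L-1)h_j$ to \eqref{phys}.

For the lower bounds let $\vz^0=\mathbf 0$. A method is \emph{zero-respecting} if a node queries or outputs a point with a nonzero $k$-th coordinate only when a computed gradient with a nonzero $k$-th coordinate could have reached that node. This includes every method, randomized or not, whose points lie in the span of the available gradients. Bandwidth and memory are unlimited, and guarantees must hold in every dimension.

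\begin{theo}\label{th2}
There are absolute constants $c_0\ge2$ and $\epsilon_0>0$ with the following property. Let $\kappa\ge c_0$ and $\epsilon\le\epsilon_0$. Suppose that a gradient takes time $h_i>0$ at node $i$, and let $\bar h$ and $h_{\max}$ be the mean and the maximum of these times. To guarantee error $\epsilon V$ under Assumption~\ref{as1}, a zero-respecting method needs time
\begin{enumerate}[label=(\alph*)]
\item $\Omega\big((\kappa\bar h+h_{\max})\log(1/\epsilon)/\log n\big)$, even with instantaneous communication;
\item $\Omega(\kappa h_{\max}\log(1/\epsilon))$ if it is synchronous, i.e., each iteration waits for one gradient from every node;
\item $\Omega(n\kappa\lambda\log(1/\epsilon))$ on a directed ring with $n\ge4$ and latency $\lambda$ on every edge.
\end{enumerate}
\end{theo}

On a balanced digraph with negligible latency, \eqref{phys} gives $\tavg\le3\bar h$ and $\tmax\le3h_{\max}$. Thus MPGT is within a factor $\cO(\chi\log^2(n\kappa))$ of (a), whatever the $h_i$ are. On the directed ring we can take $\chi=4n$, so (c) shows that the linear dependence on $\chi$ cannot be improved in general.

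In the default topology of \cite{zy}, node $i$ sends to $i+2^j \bmod n$ for $0\le j<d:=\lceil\log_2n\rceil$. Here $B$ is circulant, with eigenvalues $(1+\sum_j\zeta^{2^j})/(d+1)$ for $\zeta^n=1$. If $\zeta\ne1$, some $\zeta^{2^j}$ has nonpositive real part, so the eigenvalue has modulus at most $1-(2-\sqrt2)/(d+1)$. Hence $\chi=\cO(\log^2n)$. If one node is $n$ times slower than the others and $\kappa\ge n$, then MPGT is faster than every synchronous method in (b) by a factor of $n$, up to logarithms.

Finally, we let the speeds vary. A \emph{pattern} assigns to each node an increasing, unbounded sequence of activation dates starting at $0$. The gradient started in one activation is complete at the next, and transmission is instantaneous. Let $\epsilon^\star(t)$ be the infimum of the relative errors that zero-respecting methods can guarantee at time $t$ under a given pattern. These methods may know the pattern and share all completed gradients through a server.

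\begin{theo}\label{th3}
Let Assumption~\ref{as1} hold with $\kappa\ge c_0$, and let the digraph be balanced. There is $\Gamma=\cO(\chi^2\log^4(n\kappa))$ such that, for every pattern, every $i\in\cV$ and every $t\ge0$, MPGT satisfies
\[
f(\vz_i(t))-f^\star\le8\,\epsilon^\star(t)^{1/\Gamma}\,V .
\]
\end{theo}

In other words, MPGT obtains essentially a fraction $1/\Gamma$ of the correct digits that are attainable at all, although it relays information only through nodes that may themselves be stalled.

\section{Routes and Views}\label{views}

Let $W=\bE B^{\min\{N,K\}}$ and $\widehat W=\bE B^N=B\Pi^L$. Stage 2 applies $W$, so $w_i=[W\mathbf 1]_i$. The normalizing constant of the routes into $i$ is $\widehat w_i=[\widehat W\mathbf 1]_i$.

\begin{lemma}\label{mix}
\begin{enumerate}[label=(\alph*)]
\item All entries in row $i$ of $W$ and of $\widehat W$ lie in $[(1-\delta)\pi_i,(1+\delta)\pi_i]$.
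\item A route into any node has mean length at most $K$, and it is longer than $K$ with probability at most $\delta$. Each node is its origin with probability at most $2/n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $2^{\theta/2}\le1+\theta/2$ and $\sum_k\theta(1-\theta)^k(1+\theta/2)^k\le2$. Hence $\bE2^{\theta(N-1)/2}\le2^L$, and Markov's inequality gives $\bP(N>K)\le2^{-2L}$. The largest TV distance between columns is submultiplicative, so it is at most $2^{-L}$ for $\widehat W$. Since $\pi=\widehat W\pi$ is a convex combination of the columns, $|\widehat W_{ij}-\pi_i|\le2^{-L}$. Also $|W_{ij}-\widehat W_{ij}|\le\bP(N>K)$. Part (a) follows from $2^{1-L}\le\delta\pi_{\min}$.

A route into $i$ has origin $j$ with probability $\widehat W_{ij}/\widehat w_i\le2/n$. It has length $k$ with probability
\[
\bP(N=k)[B^k\mathbf 1]_i/\widehat w_i\le\bP(N=k)\,n/\widehat w_i\le2^L\,\bP(N=k).
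\]
Its length thus exceeds $K$ with probability at most $2^{-L}\le\delta$. The above exponential moment is at most $2^{2L}$ for this length, so by Jensen's inequality its mean is at most $1+4L\chi\le K$.
\end{IEEEproof}

Since $W$ is a positive matrix and a polynomial of degree at most $K$ in $B$, the diameter is at most $K$. Therefore the election of epoch $s$ gives all nodes the same anchor, denoted by $\vz^s$. We give each node $j$ a fictitious record $(j,0,\vz^s)$.

\begin{lemma}\label{view}
For each execution of line 3(b) in epoch $s$, there is a random record $(J,\varrho,X)$, drawn from the existing records of this epoch, such that $J$ is uniform on $\cV$, the largest possible value of $\varrho$ is $p$, and
\[
c=\bE\varrho,\qquad \bar\vx=\bE[X\mid\varrho=p],\qquad \vd=\bE\nabla f_J(X)-\nabla f(\vz^s).
\]
We call it the \emph{view} of the node. After line 3(d) we have $r_i\ge c+1/4$.
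\end{lemma}
\begin{IEEEproof}
Every value of $Z_i^l$ summarizes a measure that puts mass at most $[\Pi^l]_{ij}$ on the records of node $j$. This is clear for $l=0$. For $l\ge1$ it follows by induction over the register updates, because $\Pi^l=\theta\Pi^{l-1}+(1-\theta)B\Pi^l$. By Lemma~\ref{mix}(a), the measure summarized in line 3(b) puts mass at most
\[
\frac{\widehat W_{ij}}{(1+3\delta)w_i}\le\frac{1+\delta}{(1+3\delta)(1-\delta)n}\le\frac1n
\]
on the records of $j$. Raise this mass to $1/n$ by adding weight to $(j,0,\vz^s)$. This changes none of $p$, $c$ and $\vd$, and yields the required distribution. Finally, line 3(c) gives either $r=p+1\ge c+1$ or $r=p>c+1/4$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th1}}\label{upper}

\subsection{Outline of the proof}

We bound the progress and the duration of an epoch separately. Let $\vy_i^s$ be the result of Stage 2 in epoch $s$, and put
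\[
\eta_s=\max_i\|\vy_i^s/w_i-\nabla f(\vz^s)\|,\qquad \Delta_s=f(\vz^s)-f^\star,\qquad V_s=\Delta_s+150\gamma R\eta_s^2 .
\]

\begin{lemma}\label{progress}
We have $V_0\le V$ and, for every completed epoch, $V_{s+1}\le V_s/2$. The points of all records of epoch $s$ are within $\cO(\sqrt{RV_s/\beta})$ of $\vz^s$.
\end{lemma}

For $\rho\in(0,1]$, define the \emph{envelope} of an age, and its largest mean for one particular slope, by
\[
a_e^\rho(t)=\sup_{0\le u\le t}\{a_e(t-u)-\rho u\},\qquad \tau_*=\sup_t\sum_e\omega_e\,a_e^{1/(3K)}(t).
\]

\begin{lemma}\label{duration}
Let $\tmax<\infty$, and let $t^s$ be the time by which all nodes have started epoch $s$. Then $t^{s+1}-t^s\le120RK\tau_*+7K\tmax$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
From time $t^{s+1}$ on, every output is an anchor with index at least $s$, so its error is at most $2^{-s}V$. At all times the error is at most $V$. Since $t^0=0$, Lemma~\ref{duration} gives \eqref{rate} for \emph{any} $\tau\ge\tau_*$. Clearly $\tau_*\le\tavg$, and Proposition~\ref{env} below gives $\tau_*\le39K\tins\ln(3\tmax/\tins)$. The distances in Lemma~\ref{progress} are summable over $s$. Hence all iterates have a common limit, which is a minimizer by continuity.

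If the ages are unbounded, use Assumption~\ref{as2} to choose $v_0=0$ and $v_{k+1}\ge v_k+1$ with $\sigma_e(v_{k+1})\ge v_k$ for all $e$. Redate all activations by the piecewise linear map $v_k\mapsto k$. The execution is unchanged because MPGT reads no clock, and all ages are now at most $2$. So the iterates converge in this case too.
\end{IEEEproof}

\subsection{Two maximal inequalities}

The first is the discrete one-sided Hardy--Littlewood inequality.

\begin{prop}[\cite{hl}]\label{hlp}
Let $u_0,\dots,u_{R-1}\ge0$. Set $M_0=0$ and $M_r=\max_{1\le k\le r}\frac1k(u_{r-k}+\dots+u_{r-1})$ for $0<r<R$. Then $\|M\|\le2\|u\|$.
\end{prop}

The second uses the fact that an age can only become large gradually.

\begin{prop}\label{env}
Consider finitely many ages $a_e$ and probability weights $\mu_e$. Suppose that $a_e(t)\le A_1$ and $\sum_e\mu_ea_e(t)\le A_0$ for all $t$, where $0<A_0\le A_1$. Then, for all $t$ and $\rho\in(0,1]$,
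\[
\sum_e\mu_ea_e^\rho(t)\le\frac{13A_0}{\rho}\ln\frac{3A_1}{A_0}.
\]
\end{prop}
\begin{IEEEproof}
Suppose that $a:=a_e(t-u)$ satisfies $a-\rho u>A_0$, and let $v\in[u,u+a/2]$. Then $v\le t$, and $a_e(t-v)\ge a/2$ because $\sigma_e$ is nondecreasing. Also $\rho v\le2a$ and $\rho v+A_0\le3a$. The integral of $a_e(t-v)/(\rho v+A_0)$ over this interval is thus at least $a/12$. It follows that
\[
a_e^\rho(t)\le A_0+12\int_0^{\min\{t,\,2A_1/\rho\}}\frac{a_e(t-v)}{\rho v+A_0}\,dv .
\]
The weighted mean of the right side is at most $A_0+(12A_0/\rho)\ln(1+2A_1/A_0)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{progress}}

Let $\cX_r$ be the set of points of the round-$r$ records of epoch $s$. Each node has at most one record per round. Call a record \emph{fresh} if it was created by the first case of line 3(c). Any other record with a positive round is a convex combination of earlier records of that round. Hence $\cX_{r+1}$ lies in the convex hull of its fresh points. Moreover, $\cX_0=\{\vz^s\}$, $\vz^{s+1}\in\cX_R$, and all sets in between are nonempty.

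Choose $\vx^r\in\cX_r$ with $\vx^R=\vz^{s+1}$. Let $G_r=\|\nabla f(\vx^r)\|$, let $D_r$ be the diameter of $\cX_r$, and let $u_r$ be the largest distance between a point of $\cX_r$ and a point of $\cX_{r+1}$. Define $M_r$ as in Proposition~\ref{hlp}. Norms of these sequences are taken over $0\le r<R$.

\emph{One round.} A fresh point of round $r+1$ is $\bar\vx-\gamma\widehat\vg$ with $\widehat\vg=\vy_i^s/w_i+\vd$. Its view has $p=r$ and $\bE(r-\varrho)\le1/4$. A point of round $r-k$ with $k\ge1$ is within $kM_r$ of $\vx^r$. By Lemma~\ref{view},
\begin{equation}\label{graderr}
\|\widehat\vg-\nabla f(\vx^r)\|\le\eta_s+\beta\,\bE\|X-\vx^r\|\le\eta_s+\beta(D_r+M_r/4)=:E_r .
\end{equation}
Since $\bP(\varrho=r)\ge3/4$, the law of $J$ given $\varrho=r$ is within TV distance $1/4$ of the uniform law. Two such laws are within $1/2$ of each other. A round-$r$ record is determined by its owner, so the corresponding values of $\bar\vx$ are within $D_r/2$. We obtain, first for fresh points and then for their convex hull,
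\begin{equation}\label{oneround}
D_{r+1}\le\tfrac12D_r+2\gamma E_r,\qquad u_r\le D_r+\gamma(G_r+E_r),\qquad \varepsilon_r\le D_r+\gamma E_r,
\end{equation}
where $\varepsilon_r=\|\vx^{r+1}-\vx^r+\gamma\nabla f(\vx^r)\|$.

\emph{All rounds.} As $D_0=0$, \eqref{oneround} gives
\[
\|D\|\le4\gamma\|E\|,\qquad \|u\|\le\gamma\|G\|+5\gamma\|E\|,\qquad \|\varepsilon\|\le5\gamma\|E\| .
\]
By \eqref{graderr}, Proposition~\ref{hlp} and $\gamma\beta=1/16$, we have $\|E\|\le\sqrt R\,\eta_s+\frac{13}{32}\|E\|+\frac1{32}\|G\|$. Thus $19\|E\|\le32\sqrt R\,\eta_s+\|G\|$, which implies
\begin{equation}\label{sums}
\Xi:=\frac{\|\varepsilon\|^2}{2\gamma}\le\gamma\big(0.07\|G\|^2+71R\eta_s^2\big),\qquad
\beta\sum_ru_r\le\beta\sqrt R\,\|u\|\le\sqrt R\,\|G\|+R\eta_s .
\end{equation}

Smoothness and $\gamma\le1/\beta$ give $f(\vx^{r+1})\le f(\vx^r)-\frac\gamma2G_r^2+\frac1{2\gamma}\varepsilon_r^2$. We sum this once from $r=0$, and once from an index that minimizes $G_r$, where we apply the PL condition. The results are
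\[
\Delta_{s+1}\le\Delta_s-\frac\gamma2\|G\|^2+\Xi,\qquad
\Delta_{s+1}\le\frac{\|G\|^2}{2\alpha R}+\Xi\le\frac\gamma4\|G\|^2+\Xi .
\]
Averaging them and using \eqref{sums} yields
\begin{equation}\label{gap}
\Delta_{s+1}\le\tfrac12\Delta_s-0.055\gamma\|G\|^2+71\gamma R\eta_s^2 .
\end{equation}

\emph{Tracking.} Since $W$ is column-stochastic, the inputs $\vy_j^s+\nabla f_j(\vz^{s+1})-\nabla f_j(\vz^s)$ of the next Stage 2 have mean $\nabla f(\vz^{s+1})$, by induction on $s$. Lemma~\ref{mix}(a) gives $|W_{ij}/w_i-1/n|\le3\delta/n$. Hence $\eta_{s+1}$ is at most $3\delta$ times the mean norm of these inputs. Using $\|\vy_j^s\|\le w_j(G_0+\eta_s)$, $\sum_jw_j=n$ and \eqref{sums}, we get
\[
\eta_{s+1}\le3\delta\Big(G_0+\eta_s+\beta\sum_ru_r\Big)\le6\delta\big(\sqrt R\,\|G\|+R\eta_s\big).
\]
With $\delta R=1/500$, this gives $150\gamma R\eta_{s+1}^2\le0.044\gamma(\|G\|^2+R\eta_s^2)$. Adding \eqref{gap}, we obtain
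\[
V_{s+1}\le\tfrac12V_s-0.01\gamma\|G\|^2 .
\]
In particular $\gamma\|G\|^2\le50V_s$, so \eqref{sums} gives $\sum_ru_r=\cO(\sqrt{RV_s/\beta})$. In epoch $0$ the inputs are $\nabla f_j(\vz^0)$. Thus $\eta_0\le\frac{3\delta}n\sum_j\|\nabla f_j(\vz^0)\|$ and $V_0\le V$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{duration}}

A message dated $t$ is read by time $t+\tmax$. Hence all nodes have entered Stage 3 by $t_0=t^s+2K\tmax$. We show that some node reaches round $R$ by
\[
t_1=t_0+4K\tmax+120RK\tau_* .
\]
This suffices, since line 3(a) then brings all nodes into the next epoch within a further time $K\tmax$. Suppose that no node reaches round $R$ by $t_1$.

\emph{A linear inequality for the rounds.} For $t\in[t_0,t_1]$, let $r_i(t)$ be the round of node $i$, and let $c_i^l(t)$ be the $c$-entry of $Z_i^l$, after all activations dated at most $t$. Set these functions to zero for $t<t_0$. Note that $c^0=r$. During Stage 3 the $c$-entries never decrease, because rounds increase and copies are only replaced by newer ones. Define the positive linear operator
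\[
(\mathcal B\varphi)_i(t)=\sum_jB_{ij}\varphi_j\big(\sigma_{(j,i)}(t)\big).
\]
Line 3(e) gives $c^l\ge\theta c^{l-1}+(1-\theta)\mathcal Bc^l$ on $[0,t_1]$. Iterating and dropping the nonnegative remainder gives $c^l\ge\theta\sum_k(1-\theta)^k\mathcal B^kc^{l-1}$. Therefore $\mathcal Bc^L\ge\bE\mathcal B^Nr$.

For a route $P$ whose links, starting from its destination, are $e_1,\dots,e_k$, let $\sigma_P=\sigma_{e_k}\circ\dots\circ\sigma_{e_1}$, and let $o(P)$ be its origin. By Lemma~\ref{view}, for $t\in[t_0,t_1]$,
\[
r_i(t)\ge\frac14+\frac{(\mathcal Bc^L)_i(t)}{(1+3\delta)w_i}
\ge\frac14+\frac{\widehat w_i}{(1+3\delta)w_i}\,\bE_i\big[r_{o(P)}(\sigma_P(t))\big],
\]
where $\bE_i$ refers to a route into $i$. The last coefficient is at least $1-5\delta$. Let $T(P,t)=t-\sigma_P(t)$ if $P$ has length at most $K$, and $T(P,t)=0$ otherwise. By Lemma~\ref{mix}(b), replacing $\sigma_P(t)$ with $t-T(P,t)$ changes the expectation by at most $\delta R$. Since $6\delta R<1/20$, we have for all $t\in[0,t_1]$
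\begin{equation}\label{clock}
r_i(t)\ge\tfrac15\,1_{\{t\ge t_0\}}+\bE_i\big[r_{o(P)}(t-T(P,t))\big].
\end{equation}

\emph{A walk backward in time.} Start at any node $I_1$ and at time $v_1=t_1$. Given the past, draw a route $P_k$ into $I_k$, and set $T_k=T(P_k,v_k)$, $I_{k+1}=o(P_k)$ and $v_{k+1}=v_k-T_k$. Let $\Sigma=T_1+\dots+T_{10R}$. Applying \eqref{clock} $10R$ times gives
\begin{equation}\label{walk}
r_{I_1}(t_1)\ge\frac15\sum_{k=1}^{10R}\bP(v_k\ge t_0)\ge2R\,\bP(\Sigma\le t_1-t_0).
\end{equation}

It remains to bound $\bE\Sigma$. The position of the walk is correlated with its time, so the delays could be placed where the walk is. We remove this correlation by measuring the ages on $P_k$ from the time $v_{k-1}$. For $k\ge2$, let
\[
A_k=\sum_{e\in P_k}a_e^{1/(3K)}(v_{k-1}),
\]
where links are counted with multiplicity. If $P_k$ has length at most $K$, then $T_k$ is a sum of at most $K$ ages, each taken at a time in $[v_{k+1},v_{k-1}]$. The definition of the envelope gives $T_k\le A_k+\frac13(T_{k-1}+T_k)$, that is,
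\[
T_k\le\tfrac32A_k+\tfrac12T_{k-1}.
\]
This also holds for longer routes, where $T_k=0$.

Condition on $(I_{k-1},v_{k-1})$. By Lemma~\ref{mix}(b), the law of $I_k$ is at most twice the uniform law, and so $P_k$ uses link $e$ at most $2K\omega_e$ times in expectation. Hence $\bE A_k\le2K\tau_*$. Together with $T_1\le K\tmax$, this gives
\[
\bE\Sigma\le2K\tmax+60RK\tau_*=(t_1-t_0)/2 .
\]
Markov's inequality and \eqref{walk} now imply $r_{I_1}(t_1)\ge R$, a contradiction.\hfill$\blacksquare$

\section{Proofs of Theorems~\ref{th2} and~\ref{th3}}\label{lower}

\subsection{A chain with prescribed owners}

We construct a problem in which each coordinate can only be revealed by a prescribed set of nodes. Smaller sets force the remaining error to decay faster. Define the \emph{cost} of a list of nonempty sets $\cS_1,\dots,\cS_m\subseteq\cV$ by
\[
\Lambda=\sum_{k=2}^m\ln(1+b_k),\qquad b_k=\frac{c_0n}{\kappa|\cS_k|}.
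\]

\begin{lemma}\label{chain}
If $c_0$ is a sufficiently large absolute constant and $\kappa\ge c_0$, then for every list there are functions on $\mathbb R^m$ that satisfy Assumption~\ref{as1} and have the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $x_k=0$ and $\partial_kf_i(\vx)\ne0$, then $i\in\cS_k$, and either $k=1$ or $x_{k-1}\ne0$.
\item If $x_m=0$, then $f(\vx)-f^\star\ge Ve^{-6\Lambda}/45>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In this proof $\pi$ is the circle constant. Let $\Phi(\xi)=\frac12(1+\sin\frac{\pi\xi}2)$ on $[-1,1]$, extended by $0$ on the left and by $1$ on the right. Let $\Psi(\xi)=\Phi(4\xi-1)$ and $\xi^-=\max\{-\xi,0\}$. Both functions are nondecreasing and have bounded Lipschitz derivatives. We have $\Psi(0)=\Psi'(0)=0$ and $\Psi=1$ on $[\frac12,\infty)$. From $(\Phi')^2=\frac{\pi^2}4\Phi(1-\Phi)$ we get
\begin{equation}\label{phi}
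\Phi'(\xi)^2\ge1-\Phi(\xi)\quad(\xi\ge0),\qquad \Phi'(\xi)+\xi^-\ge\tfrac12\quad(\xi\le\tfrac12).
\end{equation}

Set $p_m=1$ and $p_k=\max\{1-(1+b_{k+1})^{-2},\,p_{k+1}/2\}$ for $k<m$. Let $Q_k=\prod_{l<k}(1-p_l)$, so that $Q_k=\sum_{l\ge k}p_lQ_l$. Put $\ell_k=p_k\sqrt{Q_k}$, $\xi_k=x_k/\ell_k$ and $\xi_0=1$. Define
\begin{align*}
F(\vx)&=\sum_{k=1}^mp_kQ_k\big[1-\Psi(\xi_{k-1})\Phi(\xi_k)+\tfrac12(\xi_k^-)^2\big],\\
H_1(\vx)&=-\Phi'(0)x_1,\qquad H_k(\vx)=-\sqrt{Q_k}\,\ell_{k-1}\Psi(\xi_{k-1})\Phi(x_k/\ell_{k-1})\quad(k\ge2),\\
f_i&=10\alpha\Big[F+\sum_{k=1}^m\Big(\frac n{|\cS_k|}1_{\{i\in\cS_k\}}-1\Big)H_k\Big].
\end{align*}
Then $f=10\alpha F\ge0$, and $f^\star=0$ is attained when all $\xi_k=1$.

\emph{The PL condition.} All contributions to $\partial_kF$ are nonpositive, so
\[
|\partial_kF|\ge\sqrt{Q_k}\,\big(\Psi(\xi_{k-1})\Phi'(\xi_k)+\xi_k^-\big).
\]
The quadratic terms of $F$ therefore sum to at most $\frac12\|\nabla F\|^2$. For the other terms, let $l$ be the first index with $\xi_l<1/2$, or $l=m+1$ if there is none. By \eqref{phi}, a term with $k<l$ is at most $(\partial_kF)^2$. If $l\le m$, the terms with $k\ge l$ sum to at most $Q_l\le4(\partial_lF)^2$. Thus $F\le5\|\nabla F\|^2$, which is the PL condition for $f$.

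\emph{Smoothness.} We have $\ell_k\le2\ell_{k-1}$. Also $p_k\ge c_0/(2\kappa)$, since every $b_l$ is at least $c_0/\kappa$ and $c_0/\kappa\le1$. The $k$-th term of $F$ thus has smoothness constant $\cO(p_kQ_k/\ell_k^2)=\cO(\kappa/c_0)$. The function $H_1$ is linear. For $k\ge2$, the smoothness constant of $H_k$ is at most an absolute constant times
\[
\frac{\sqrt{Q_k}}{\ell_{k-1}}=\frac{\sqrt{1-p_{k-1}}}{p_{k-1}}\le\frac{1+b_k}{b_k(2+b_k)}\le\frac{\kappa|\cS_k|}{c_0n}.
\]
Terms whose indices differ by at least two involve disjoint coordinates. Hence $\nabla f_i$ is $\cO(\beta/c_0)$-Lipschitz, and it is $\beta$-Lipschitz for large $c_0$.

\emph{The two properties.} Part (a) holds because, at $x_k=0$,
\[
\partial_kf_i=-10\alpha\frac n{|\cS_k|}1_{\{i\in\cS_k\}}\sqrt{Q_k}\,\Psi(\xi_{k-1})\Phi'(0).
\]
This also shows that $\frac1n\sum_i\|\nabla f_i(\mathbf 0)\|=\|\nabla f(\mathbf 0)\|$. Since $\|\nabla f\|^2\le2\beta f$, we get $0<V\le3f(\mathbf 0)\le30\alpha$. If $x_m=0$, then $f(\vx)\ge5\alpha Q_m$. For $k<m$,
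\[
p_k\le2\ln(1+b_{k+1})+\tfrac12p_{k+1},\qquad -\ln(1-p_k)\le2\ln(1+b_{k+1})+p_{k+1}.
\]
The first inequality gives $\sum_kp_k\le2+4\Lambda$, and the second then gives $Q_m\ge e^{-2-6\Lambda}$. Part (b) follows from $6e^2<45$.
\end{IEEEproof}

Consider a zero-respecting method and the first completed gradient with a nonzero $k$-th coordinate. It was evaluated at a point with $x_k=0$. By (a), it was computed in $\cS_k$, and for $k\ge2$ it was started only after coordinate $k-1$ had reached that node. The coordinates are thus revealed in order, and (b) applies until the last one is revealed.

\subsection{Proof of Theorem~\ref{th2}}

By Lemma~\ref{chain}, error $\epsilon V$ can be guaranteed at time $t$ only if $6\Lambda\ge\ln(1/(45\epsilon))$ for every list whose last coordinate cannot be revealed by time $t$.

(a) Order the times so that $h_1\ge\dots\ge h_n$. For $l\in\cV$, take $m=\lfloor t/h_l\rfloor+1$ and $\cS_k=\{1,\dots,l\}$ for all $k$. The last coordinate needs time at least $mh_l>t$, and
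\[
\Lambda\le\frac t{h_l}\ln\Big(1+\frac{c_0n}{\kappa l}\Big).
\]
The choice $l=1$ gives $\Lambda\le t\ln(1+n)/h_{\max}$. Some $l$ satisfies $lh_l/n\ge\bar h/(1+\ln n)$, and this choice gives $\Lambda\le c_0t(1+\ln n)/(\kappa\bar h)$. The two bounds together prove (a).

(b) Take $\cS_k=\cV$ and $m=\lfloor t/h_{\max}\rfloor+1$. Each iteration reveals at most one coordinate, and $\Lambda\le c_0t/(\kappa h_{\max})$.

(c) Number the nodes along the ring and let $l=\lfloor n/4\rfloor\ge n/8$. Let the sets alternate between $\{1,\dots,l\}$ and $\{2l+1,\dots,3l\}$. Each needs more than $l$ edges to reach the other, so we may take $m=\lceil t/(l\lambda)\rceil+1$. Then $\Lambda\le\ln9+64c_0t/(n\kappa\lambda)$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th3}}

We use the lower bound itself as a clock, and show that the mean age on this clock is always logarithmic.

Given a list, put $v_0=0$. Let $v_k$ be the earliest completion time of a gradient started in $\cS_k$ at or after $v_{k-1}$. Let $\psi(t)$ be the least cost of a list with $v_m>t$. Such lists exist, and only finitely many lists have cost below a given bound. Hence $\psi$ is well defined, nondecreasing and unbounded, and $\psi(0)=0$. Lemma~\ref{chain} gives
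\begin{equation}\label{opt}
\epsilon^\star(t)\ge e^{-6\psi(t)}/45 .
\end{equation}

Write $\sigma_j$ and $a_j$ for the functions of the link $(j,j)$. Thus $\sigma_j(t)$ is the start of the last gradient completed at $j$ by time $t$, or $0$ if there is none. A gradient started at $j$ after $\sigma_j(t)$ is completed after $t$. Appending a nonempty set $\cS$ to an optimal list for the time $\max_{j\in\cS}\sigma_j(t)$ therefore shows that
\begin{equation}\label{append}
\psi(t)\le\max_{j\in\cS}\psi(\sigma_j(t))+\ln\Big(1+\frac{c_0n}{\kappa|\cS|}\Big).
\end{equation}
So the $l$-th largest of the numbers $\psi(t)-\psi(\sigma_j(t))$ is at most $\ln(1+c_0n/(\kappa l))$. Their mean is at most $c_0(1+\ln n)/\kappa$, and their maximum is at most $1+\ln n$.

Redate all activations by the strictly increasing map $\phi(t)=\kappa\psi(t)/c_0+t/(1+t)$. This does not change the execution. By \eqref{append} with $\cS=\cV$, consecutive activation dates in the network are at most $2$ apart in the new time. Hence, at every new time, the ages $a_j$ have mean at most $A=4+\ln n$ and maximum at most $\kappa A$.

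All ages below refer to the new time. For a link $e=(j,i)$ we have $\sigma_e(t)\ge\sigma_j(\sigma_i(t))$, that is,
\[
a_e(t)\le a_i(t)+a_j(t-a_i(t)).
\]
Thus $\tmax\le2\kappa A$. With $\rho=1/(9K)$ and $0\le u\le t$, it also follows that
\[
a_e(t-u)\le a_i(t-u)+a_j^\rho(t)+\rho\big(u+a_i(t-u)\big)\le2a_i^\rho(t)+a_j^\rho(t)+3\rho u .
\]
Hence $a_e^{1/(3K)}\le2a_i^\rho+a_j^\rho$. Since the digraph is balanced, each endpoint of a link drawn from $\omega$ is uniform. Proposition~\ref{env} then gives $\tau_*=\cO(KA\log\kappa)$.

The proof of Theorem~\ref{th1} established \eqref{rate} for every $\tau\ge\tau_*$. So \eqref{rate} holds in the new time with $T_{1/2}=\cO(\kappa K^2A\log\kappa)$, for all patterns. Set $\Gamma=\max\{6,\ 6c_0T_{1/2}/(\kappa\ln2)\}$. This is $\cO(\chi^2\log^4(n\kappa))$ because $\pi_{\min}=1/n$. Returning to the original time and using \eqref{opt}, we conclude that
\[
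f(\vz_i(t))-f^\star\le4V\,2^{-\phi(t)/T_{1/2}}\le4Ve^{-6\psi(t)/\Gamma}\le4V\big(45\epsilon^\star(t)\big)^{1/\Gamma}\le8\,\epsilon^\star(t)^{1/\Gamma}V .
\]
\hfill$\blacksquare$

\section{Conclusion}\label{concl}

Short messages between neighbors suffice to minimize a PL objective over a directed network at a speed set by the mean delay. The largest delay is paid for only a number of times that is logarithmic in $\kappa$. On balanced and rapidly mixing digraphs, a server, unlimited bandwidth and knowledge of future node speeds together improve the exponent of a zero-respecting method by logarithmic factors at most.

MPGT needs bounds on $\alpha$, $\beta$, $\chi$ and $\pi_{\min}$. Its constants are not optimized, and we have not tested it numerically. We do not claim optimality on each slowly mixing digraph, or for each profile of link latencies, where rerouting can help. Treating these cases, and combining short messages with acceleration for convex problems, are left for future work.

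\end{document}
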